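\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\by}{\bm{y}}
\newcommand{\bM}{\bm{M}}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\capa}{\operatorname{Cap}}
\newcommand{\kf}{\kappa_{\mathrm{first}}}
\newcommand{\kl}{\kappa_{\mathrm{last}}}
\newcommand{\ko}{\kappa_{\mathrm{opt}}}

\title{\bf Look-Ahead Replenishment and a Critical Dimension for Recursive Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive importance samplers move through a sequence of partial posterior distributions and usually replenish the sample as soon as its quality falls below a threshold $q$. Lost quality can return, however, when later observations pull the posterior back. We ask how many replenishments the threshold really requires. For regular, possibly misspecified models with $d$ parameters, we show that the usual rule is asymptotically the best online rule as $q\to1$, but that it is within a constant factor of the best schedule if and only if $d\ge5$. When $d\le4$, replenishing at the last acceptable sample size, rather than the first unacceptable one, saves an unbounded factor and also reduces the variance of marginal likelihood estimates. The same dichotomy in the number of replenishments holds for a fixed threshold under growing misspecification. For $d=1$ we find the optimal rate with its exact constant: it grows like $(1-q)^{-3/4}$ instead of $(1-q)^{-1}$, and like the square root of the overdispersion instead of linearly. The critical dimension arises because a good schedule erases the loops in the path of the posterior center.
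\end{abstract}

\noindent{\it Keywords:} Bayesian, Brownian Motion, Effective Sample Size, Loop Erasure, Sequential Monte Carlo

\section{Introduction}

Many parallel algorithms for fitting Bayesian models bring in the data gradually. A sample from a partial posterior distribution is reweighted as observations are added, and it is replenished when the weights become too uneven \citep{chopin2002,hooten2021}. Each replenishment revisits all of the data used so far, so the number of replenishments governs the computational cost and much of the communication between processors.

\citet{barreto2025} studied this trade-off for their algorithm, RAISOR. They derived the limiting distribution of the quality of one partial posterior as a proposal for another, and concluded that replenishment times should grow exponentially (see also \citealp{chopin2002}). This calls for about $\kappa\log n$ replenishments for $n$ observations, but leaves the rate $\kappa$ undetermined. Their implementation replenishes when the quality is first seen to be below a threshold, as is standard in sequential Monte Carlo \citep{delmoral2012}. \citet{yoo2026} address shifts of the partial posteriors by tempering the proposal.

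Short schedules are better understood for likelihood tempering (e.g., \citealp{stefankovic2009,chopin2023,syed2024}). There, shortening a step can only improve its quality, so the greedy schedule is the shortest. \citet{marion2018} point out that this monotonicity can fail for partial posteriors. They move to the furthest candidate that passes the threshold and bound the resulting Monte Carlo error, but prove no optimality result for the length of the path. A similar choice among a few candidates appears as a safeguard in the supplement of \citet{barreto2025}. The look-ahead strategies of \citet{lin2013} use future observations for another purpose, namely to improve proposals and resampling weights.

The quality trajectories simulated by \citet{barreto2025} rise as well as fall. We ask what can be gained from these recoveries: \emph{for data in a given order, how few replenishments suffice if every step must have quality at least $q$?} We show that the threshold rule cannot be improved, to first order as $q\to1$, without looking ahead. With look-ahead, it can be improved by an unbounded factor exactly when the parameter has dimension at most four, and by a power exactly when the dimension is at most three. For a scalar parameter we determine the optimal rate, including its constant. To our knowledge, these are the first results on the optimal rate for partial posteriors in a given order.

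Our arguments draw on the geometry of random paths. The special role of dimension four is classical for cut times \citep{erdos1960} and loop erasure \citep{lawler1980,lawler1991}, and distances on random walk and Brownian traces have been studied recently by \citet{shiraishiwatanabe2026}, \citet{shiraishi2026}, and \citet{baumler2026}. Those works concern exact intersections, whereas a schedule uses near returns, in forward time and within a limited window.

Section \ref{sec:methods} defines the replenishment rules, and Section \ref{sec:theory} states the results. Section \ref{sec:applications} applies them to mean and marginal likelihood estimation, and Section \ref{sec:discussion} discusses their limitations. The proofs are in Appendix \ref{sec:proofs}.

\section{Methods}\label{sec:methods}

\subsection{Sample Quality and Schedules}

We write $[\cdot]$ for densities and $[\bt|\by_{1:k}]$ for the posterior of $\bt\in\mathbb{R}^d$ given $k$ observations. For $k\le l$, the quality of the $k$th partial posterior as a proposal for the $l$th is
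\begin{equation}
Q(l|k)=\left\{\int\frac{[\bt|\by_{1:l}]^2}{[\bt|\by_{1:k}]}\,d\bt\right\}^{-1},
\end{equation}
the population version of the relative effective sample size. As in the theory of \citet{barreto2025}, we assume perfect replenishment, meaning that new samples come from the current partial posterior, and we work with $Q$ rather than an estimate of it.

Fix $q\in(0,1)$. A \emph{schedule} is a sequence of integers $1=n_1<n_2<\cdots$ that may depend on the data. A step $k\to l$ is \emph{admissible} if $Q(l|k)\ge q$ or $l=k+1$; the second option is needed only finitely often. A schedule is admissible if all of its steps are. The number of steps needed to get past $n$ is
\[
N(n)=\#\{j:n_j\le n\},
\]
and $N_{\mathrm{opt}}(n)$ denotes its minimum over admissible schedules. Only the ends of a step matter, because the weights at $n_{j+1}$ do not depend on how uneven they were in between.

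This count also determines the cost $\mathrm{Cost}(t)=\sum_{n_j\le t}n_j^p$ used by \citet{barreto2025}. Indeed, $\int_1^n\mathrm{Cost}(t)t^{-p-1}dt=p^{-1}\sum_{n_j\le n}\{1-(n_j/n)^p\}$, so the logarithmic average of $\mathrm{Cost}(t)/t^p$ has the same upper and lower limits as $N(n)/(p\log n)$.

\subsection{First-Exit and Last-Exit Replenishment}

A schedule is \emph{online} if every $n_j$ is a stopping time for the observations. The main example is the threshold rule, checked after every observation, which we call the \emph{first-exit rule}:
\begin{equation}
n_{j+1}=\min\{l>n_j:Q(l|n_j)<q\}.
\end{equation}
Its steps miss the threshold by an amount that vanishes as $j\to\infty$. When the whole data set is available, there is no need to be online. The \emph{last-exit rule}, summarized in Algorithm \ref{alg:last}, takes
\begin{equation}
n_{j+1}=\max\{l>n_j:n_j\to l\text{ is admissible}\}.
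\end{equation}

The search has limited range. Let
\begin{equation}
c=c(q,d)=q^{-2/d}\left\{1+\sqrt{1-q^{2/d}}\right\}
\end{equation}
be the growth constant of \citet{barreto2025}. By Lemma \ref{lm:approx}, for any $c'>c$ all sufficiently late admissible steps satisfy $l\le c'k$. For independent observations, a replenishment at $k$ costs $k$ likelihood terms per sample, and looking ahead adds at most $(c'-1)k$. The overhead is therefore a bounded factor, which can be taken close to one when $q$ is.

\begin{algorithm}[tb]
\caption{Last-Exit Replenishment for $n$ Observations}\label{alg:last}
\begin{algorithmic}
\State Set $k\gets1$
\While{$k<n$}
\State Sample $\bt_1,\dots,\bt_M\sim[\bt|\by_{1:k}]$
\State Find the largest $l\le n$ such that $k\to l$ is admissible
\State Weight each $\bt_i$ by $[\by_{(k+1):l}|\bt_i]$ and set $k\gets l$ \Comment{in parallel over $i$}
\EndWhile
\State \textbf{Return:} the last weighted sample
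\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}

\subsection{Notation and Assumptions}

Let $\by_1,\by_2,\dots$ be i.i.d., and consider an i.i.d.\ model with finite log-likelihood $\ell(\by,\bt)=\log[\by|\bt]$. The model need not contain the true distribution. We assume the following at an interior point $\bt^*$.
\begin{enumerate}
\item[(A1)] The prior is proper, with a density that is continuous and positive at $\bt^*$.
\item[(A2)] On a ball around $\bt^*$, $\ell(\by,\cdot)$ has continuous third derivatives, bounded by an integrable function of $\by$. At $\bt^*$, the score and the Hessian have finite fourth moments, the score has mean zero and covariance $\bm W$, and the Hessian has mean $-\bm V$. Both $\bm V$ and $\bm W$ are positive definite.
\item[(A3)] The complement of every ball around $\bt^*$ is covered by finitely many sets $U$ on which $\ell(\by,\bt)-\ell(\by,\bt^*)\le g_U(\by)$, where $g_U$ is integrable with negative mean.
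\end{enumerate}
These classical conditions are stronger than those of \citet{barreto2025}, because we must control all pairs of sample sizes at once.

Let $\bM=\bm V^{-1/2}\bm W\bm V^{-1/2}$, which is the identity for a regular, correctly specified model, and define
\begin{equation}
\ep=-\log q,\qquad m=\operatorname{tr}\bM,\qquad\lambda=\frac m\ep,\qquad T=\frac m{\sqrt\ep}.
\end{equation}
The \emph{rate} $\kappa$ of a schedule stands for any limit point of $N(n)/\log n$. Thus, a statement about $\kappa$ means that, almost surely, it holds for both the lower and the upper limit. We write $\kf$, $\kl$, and $\ko$ for the rates of the two rules and of $N_{\mathrm{opt}}$.

We study these rates as $T\to\infty$, with $d$ and $\bM/m$ fixed and $q\ge q_0$ for a fixed $q_0>0$. This covers a fixed model with $q\to1$, and also a fixed threshold with growing misspecification $m\to\infty$. In this regime $\lambda\to\infty$ and $c-1\asymp\log c\asymp\sqrt\ep$. Constants $C$, implied constants, and bounds on $o(1)$ terms are deterministic, and are uniform over models and thresholds with the given $d$, $\bM/m$, and $q_0$.

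\subsection{Replenishment Rates}

Our first result identifies the rate of the threshold rule and shows that no online rule does better when $q$ is close to one.

\begin{theorem}\label{thm:online}
Assume (A1)--(A3) and let $T\to\infty$.
\begin{enumerate}
\item[(i)] $\kf=\{1+o(1)\}\lambda$.
\item[(ii)] Suppose also that $q\to1$. Every online schedule with $\liminf_jQ(n_{j+1}|n_j)\ge q$ almost surely has $\kappa\ge\{1-o(1)\}\lambda$. If, in addition, $N(n)/\log n$ is almost surely bounded, then almost surely every limit point of
\begin{equation}\label{eq:total}
\frac1{\log n}\sum_{n_j\le n}\left\{\frac1{Q(n_{j+1}|n_j)}-1\right\}
\end{equation}
equals $\{1+o(1)\}m$.
\end{enumerate}
\end{theorem}

Hence $T$ is, up to constants, the number of first-exit replenishments within one look-ahead window $[k,ck]$. The next result determines when most of them are unnecessary.

\begin{theorem}\label{thm:dimension}
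Assume (A1)--(A3) and let $T\to\infty$.
\begin{enumerate}
\item[(i)] If $d\le4$, then $\kl=o(\lambda)$, and hence $\ko=o(\lambda)$.
\item[(ii)] If $d\ge5$, then $\ko\asymp\lambda$ and $\kl\asymp\lambda$. If $d=4$, then $\ko\ge\lambda(\log T)^{-C}$.
\item[(iii)] $\ko\le\lambda T^{-3/8+o(1)}$ if $d=2$, and $\ko\le\lambda T^{-1/6+o(1)}$ if $d=3$.
\item[(iv)] In every dimension, $\ko\ge C^{-1}\lambda T^{-1/2}$.
\end{enumerate}
\end{theorem}

For a scalar parameter, the order in (iv) is attained and the constant is explicit.

\begin{theorem}\label{thm:scalar}
Assume (A1)--(A3), let $d=1$, and define
\begin{equation}
\Lambda=\sqrt{\frac{m}{2\pi\{c(q,1)-1\}\log(1/q)}}.
\end{equation}
As $T\to\infty$,
\[
\ko=\{1+o(1)\}\Lambda\qquad\text{and}\qquad\kl\le\{1+2\sqrt{c-1}+o(1)\}\Lambda.
\]
In particular, for a fixed model and $q\to1$, the last-exit rule is asymptotically optimal, and both rates are asymptotic to $(8\pi^2)^{-1/4}m^{1/2}\ep^{-3/4}$.
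\end{theorem}

\begin{table}[tb]
\centering
\begin{tabular}{lccc}
\toprule
Dimension & Best online rate & Lower bound on $\ko$ & Upper bound on $\ko$\\
\midrule
$d=1$ & $\ep^{-1}$ & $\ep^{-3/4}$ & $\ep^{-3/4}$\\
$d=2$ & $\ep^{-1}$ & $\ep^{-3/4}$ & $\ep^{-13/16-o(1)}$\\
$d=3$ & $\ep^{-1}$ & $\ep^{-3/4}$ & $\ep^{-11/12-o(1)}$\\
$d=4$ & $\ep^{-1}$ & $\ep^{-1}\{\log(1/\ep)\}^{-C}$ & $o(\ep^{-1})$\\
$d\ge5$ & $\ep^{-1}$ & $\ep^{-1}$ & $\ep^{-1}$\\
\bottomrule
\end{tabular}
\caption{Replenishments per unit of $\log n$, up to constant factors, for a fixed model as $\ep=-\log q\to0$.}\label{tab:rates}
\end{table}

Table \ref{tab:rates} collects the orders, and the idea behind them is as follows. On a logarithmic time scale, the standardized center of the posterior moves locally like a Brownian motion. A step is admissible when both its duration and the displacement of the center are at most of order $\sqrt\ep$. The center uses up its allowance in time $1/\lambda$, which is only a fraction $1/T$ of the permitted duration. If it returns during the remaining time, the loop can be skipped. In five or more dimensions, a positive fraction of the path lies on no such loop, however long the window. In four or fewer, nearly all of the path can be skipped.

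\section{Applications}\label{sec:applications}

\subsection{Mean Estimation}

Consider the model $y_i|\mu\sim\text{Normal}(\mu,\sigma^2)$, with $\sigma^2$ fixed and a normal prior on $\mu$. Suppose that the data have variance $m\sigma^2$ and a finite fourth moment. Then (A1)--(A3) hold with $\bM=m$. For the common threshold $q=1/2$, we have $c=4+2\sqrt3$, and as $m\to\infty$,
\[
\kf\sim\frac m{\log2}\approx1.44\,m,\qquad\ko\sim\sqrt{\frac{m}{2\pi(3+2\sqrt3)\log2}}\approx0.19\sqrt m,\qquad\kl\asymp\sqrt m.
\]
\citet{barreto2025} observed that a model that understates the variance needs more replenishment. Our results show that this penalty is linear in $m$ for the threshold rule, and that looking ahead reduces it to $\sqrt m$, which is the best possible order.

\subsection{Marginal Likelihood Estimation}

Given the data and a schedule, draw $M$ independent samples at each $n_j$ and multiply the average weights of the steps. The product is an unbiased estimator of the ratio of marginal likelihoods at the two ends. Its relative variance is
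\[
\prod_j\left[1+\frac1M\left\{\frac1{Q(n_{j+1}|n_j)}-1\right\}\right]-1,
\]
so (\ref{eq:total}) is the asymptotic variance, as $M\to\infty$, per unit of $\log n$. By Theorem \ref{thm:online}, this quantity tends to $m$ as $q\to1$ for every online schedule of finite rate that meets the threshold. Replenishing more often does not remove it.

For the last-exit rule, all but finitely many terms are at most $e^\ep-1$. The limit points of (\ref{eq:total}) therefore tend to zero as $q\to1$ whenever $d\le4$, and they are $O(\ep^{1/4})$ when $d=1$. In these dimensions, looking ahead reduces the number of replenishments and the variance together, each by an unbounded factor.

\section{Discussion}\label{sec:discussion}

Exponential growth determines how the number of replenishments depends on $n$. Its dependence on the threshold and on misspecification is determined by the self-intersections of the path of the posterior center. This effect has no counterpart in likelihood tempering, and it is strongest in the lowest dimensions, where recursive importance sampling is most useful.

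Our results let $n\to\infty$ before $T\to\infty$, and we have not assessed the gain at moderate values numerically. Every admissible schedule has $\kappa\ge1/\log c$, so the constant in Theorem \ref{thm:scalar} is informative only when $\Lambda$ is well above that level. We also do not treat approximate replenishment, or the selection effects that arise when the same samples are used to estimate $Q$ and to choose the step.

For $d=2,3,4$ our upper and lower bounds do not match, and the power savings for $d=2,3$ are proved for the optimal schedule only. The lattice result of \citet{shiraishiwatanabe2026} suggests that $\ko$ has order $\lambda(\log T)^{-1/2}$ when $d=4$, but we do not prove this.

\appendix
\section{Technical Proofs}\label{sec:proofs}

An affine change of parameter leaves $Q$ unchanged, so we take $\bt^*=0$ and $\bm V=\bm I$. Let $\xi_i$ be the score of $\by_i$ at zero, which has covariance $\bM$. Put $S_k=\sum_{i\le k}\xi_i$, $x_k=S_k/k$, and $\mathcal F_k=\sigma(\by_{1:k})$. A subscript, as in $o_n(1)$, indicates an almost sure limit in that index, with the model and $q$ fixed.

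\subsection{Brownian Approximation}

Because the scores have four moments, we may assume that the probability space carries a Brownian motion $B$ with covariance $\bM$ such that $|S_k-B(k)|=o_k(k^{1/4})$ \citep{einmahl1989}. Let $X(t)=B(t)/t$. Then
\begin{equation}\label{eq:strong}
\sup_{|t-k|\le1}|x_k-X(t)|=o_k(k^{-3/4}).
\end{equation}
By time inversion, $u\mapsto X(1/u)$ is a Brownian motion with covariance $\bM$. The process $e^{\tau/2}X(e^\tau)$ is stationary and mixing, and every use of the ergodic theorem below refers to its shifts. For $0<s\le t$, define
\[
D(s,t)=\psi(s/t)+\frac{s\,|X(t)-X(s)|^2}{2-s/t},\qquad\psi(\alpha)=-\frac d2\log\{\alpha(2-\alpha)\}.
\]
The function $u\mapsto\psi(e^{-u})$ is increasing and convex on $[0,\infty)$, vanishes at zero, and is at most $du^2/2$. Also, $\psi(1/c)=\ep$. The first lemma is a pathwise, uniform version of Theorem 3.1 of \citet{barreto2025}.

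\begin{lemma}\label{lm:approx}
Almost surely, $Q(l|k)\to0$ as $l\to\infty$ for each $k$, and
\[
\sup|\log Q(l|k)+D(s,t)|\to0\quad\text{as }k\to\infty,
\]
where the supremum is over $l\ge k$ and real $s\le t$ with $|s-k|\le1$ and $|t-l|\le1$.
\end{lemma}

\begin{proof}
Let $L_k(\bt)=\sum_{i\le k}\{\ell(\by_i,\bt)-\ell(\by_i,0)\}$, $f=2L_l-L_k$, and $I(k,l)=\int e^{f(\bt)}[\bt]\,d\bt$. Then $Q(l|k)=I(l,l)^2/\{I(k,k)I(k,l)\}$. Put $h=2l-k$ and $S=2S_l-S_k$. The following estimates hold almost surely as $l\to\infty$, uniformly in $k\le l$, with constants that may depend on the model.

By (A2), the strong law, and the law of the iterated logarithm, $|S|\le\sqrt h\log h$ and, on a fixed ball,
\[
f(\bt)=\bt'S-\tfrac h2|\bt|^2+O\big(|\bt|^2\sqrt h\log h+h|\bt|^3\big).
\]
The remainder tends to zero on $|\bt|\le h^{-2/5}$. For a small fixed $r$, the expansion also gives $f\le-h^{1/5}/4$ on $h^{-2/5}\le|\bt|\le r$. Each observation enters $f$ with weight one or two, so on each set $U$ in the cover of $\{|\bt|>r\}$ from (A3), we have $f\le h\,\E g_U+o_l(l)$. The prior is proper, so the region $|\bt|>h^{-2/5}$ contributes $o_l(h^{-d/2})$. Writing $\pi_0$ for the prior density at zero, we obtain
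\[
I(k,l)=\{1+o_l(1)\}\,\pi_0\,(2\pi/h)^{d/2}\exp\{|S|^2/(2h)\}.
\]
For fixed $k$, this gives $-\log Q(l|k)\ge\frac d2\log l-O(\log\log l)$, which proves the first claim. As $k\to\infty$, it gives, uniformly in $l\ge k$,
\begin{align*}
-\log Q(l|k)&=\psi(k/l)+\frac{|2S_l-S_k|^2}{2(2l-k)}+\frac{|S_k|^2}{2k}-\frac{|S_l|^2}l+o_k(1)\\
&=\psi(k/l)+\frac{k|x_l-x_k|^2}{2-k/l}+o_k(1).
\end{align*}
The second claim follows from (\ref{eq:strong}), the bound $\sup_{l\ge k}\sqrt k|x_l|=O(\log k)$, and the Lipschitz continuity of $u\mapsto\psi(e^{-u})$.
\end{proof}

In particular, both exit rules are well defined, and $Q(k+1|k)\to1$. Given $\ep'>\ep$, define $A>c$ by $\psi(1/A)=\ep'$. The lemma yields a finite random $k_0$ such that every admissible step $k\to l$ with $l>k_0$ satisfies
\begin{equation}\label{eq:step}
l\le Ak\qquad\text{and}\qquad k|X(l)-X(k)|^2\le(2-k/l)\,\ep'.
\end{equation}
When $\ep'=2\ep$, we have $A-1\asymp\sqrt\ep$.

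\subsection{Online Schedules}

\begin{proof}[Proof of Theorem \ref{thm:online}]
Consider an online schedule for which $D_j=-\log Q(n_{j+1}|n_j)$ satisfies $\limsup D_j\le\ep$. This includes the first-exit rule, for which $D_j\to\ep$ by Lemma \ref{lm:approx}. All late steps satisfy (\ref{eq:step}) with $\ep'=2\ep$. Put $\alpha_j=n_j/n_{j+1}$ and $\Delta_j=x_{n_{j+1}}-x_{n_j}$. Since $\psi(\alpha_j)\le C\sqrt\ep(1-\alpha_j)$ for large $j$,
\begin{equation}\label{eq:Dj}
D_j=n_j|\Delta_j|^2+O(\sqrt\ep)(1-\alpha_j)+o_j(1).
\end{equation}

Let $\nu_i$ be the last schedule point strictly before $i$, which is $\mathcal F_{i-1}$-measurable, and put $v_i=x_{i-1}-x_{\nu_i}$. Because $x_i-x_{i-1}=(\xi_i-x_{i-1})/i$, telescoping within each step gives
\[
\sum_{j\le J}n_j|\Delta_j|^2=\sum_{i=2}^{n_{J+1}}\left\{\frac{\nu_i}{i^2}|\xi_i-x_{i-1}|^2+\frac{2\nu_i}iv_i'\xi_i-\frac{2\nu_i}iv_i'x_{i-1}\right\}.
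\]
Take $J=N(n)$, so that $n<n_{J+1}\le An$ for large $n$. We treat the three terms in turn.

The martingale $\sum\nu_ii^{-2}(|\xi_i|^2-m)$ is bounded in $L^2$, and $\sum i^{-1}(2|\xi_i||x_{i-1}|+|x_{i-1}|^2)$ has finite mean. Thus the first term sums to $m\sum_{j\le J}(1-\alpha_j)$, up to an almost surely bounded error. The second term gives a martingale with predictable variation $O(\log n\log\log n)$, because $\nu_i|v_i|^2=O(\log\log i)$. It is $o_n(\log n)$ by the martingale strong law. For the third term, let
\[
\bar r=\limsup_n\frac1{\log n}\sum_{i\le n}\frac{\nu_i|v_i|^2}i.
\]
The ergodic theorem and (\ref{eq:strong}) give $\sum_{i\le n}|x_i|^2\sim m\log n$. Using the Cauchy--Schwarz inequality and (\ref{eq:Dj}), we conclude that
\begin{equation}\label{eq:balance}
\sum_{j\le J}D_j=m\{1+O(1/T)\}\sum_{j\le J}(1-\alpha_j)+R_n+o_n(J),\qquad\limsup_n\frac{|R_n|}{\log n}\le2\sqrt{m\bar r}.
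\end{equation}

For (ii), Doob's inequality gives $\E\sup_{t/A\le s\le t}t|X(s)-X(t)|^2\le4m(A-1)$, so $\bar r\le4m(A-1)=o(m)$ by the ergodic theorem. Also, $\sum_{j\le J}(1-\alpha_j)=\{1+O(\sqrt\ep)+o_n(1)\}\log n$. Both claims follow from (\ref{eq:balance}), because $\limsup D_j\le\ep$ and $e^{D_j}-1=\{1+O(\ep)\}D_j$ for large $j$.

For (i), we have $Q(i-1|\nu_i)\ge q$, so $\bar r\le2\ep$ and $\sqrt{m\bar r}=O(m/\sqrt\lambda)$. It remains to show that the limit points of $\sum_{j\le J}(1-\alpha_j)/\log n$ are $1+o(1)$. They are at most one. Fix $\eta>0$. If $\log(1/\alpha_j)>3\eta$, then at least a third of the logarithmic length of step $j$ consists of complete intervals $[e^{a\eta},e^{(a+1)\eta}]$ with $a\in\mathbb N$. We have $D(n_j,t)\le\ep+o_j(1)$ throughout the step, so each late interval of this kind satisfies
\[
e^{a\eta}|X(e^{(a+1)\eta})-X(e^{a\eta})|^2\le C\ep.
\]
The left side is $m(1-e^{-\eta})$ times the squared norm of a $\text{Normal}_d(0,\bM/m)$ vector, so this event has probability $o(1)$ as $\lambda\to\infty$. By the ergodic theorem, such steps take up a fraction $o(1)$ of logarithmic time. All other steps have $1-\alpha_j\ge e^{-3\eta}\log(1/\alpha_j)$. Letting $\eta\to0$ completes the proof.
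\end{proof}

\subsection{The Critical Dimension}

Let $Z$ be a two-sided Brownian motion with covariance $\bM/m$, and let $Z'$ be an independent copy. Put $t_a=e^{a/\lambda}$ and call $(t_{a-1},t_a]$ \emph{cell} $a$. The rescaled paths
\[
Z_a(s)=\sqrt{t_a/\ep}\,\{X(t_ae^{s/\lambda})-X(t_a)\},\qquad s\in\mathbb R,
\]
form a stationary ergodic sequence. By time inversion, $Z_a$ has the law of $s\mapsto Z(\lambda(1-e^{-s/\lambda}))$, which converges locally uniformly to $Z$ as $\lambda\to\infty$.

We adapt an idea from loop-erased random walk \citep{lawler1980,lawler1991}: a point is retained only if the future avoids the earlier retained points, which is unlikely when there are many of them. The next lemma provides this estimate uniformly over the retained set.

Fix $\rho\in(0,1)$. A finite set $F\subset(-K-1,-1]$ is \emph{$K$-dense} if, for each $L=1,\dots,K$, it meets at least $\rho(L+1)-1$ of the intervals $(-i-1,-i]$, $1\le i\le L$. Let $\phi(r)=\min\{1,(4r-1)_+\}$. For a continuous path $z$, define
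\[
e_K(z)=\sup_{F\ K\text{-dense}}\E\,\phi\big(\dist(Z'[0,K],z(F))\big),
\]
where the distance to the empty set is infinite. This functional is nonincreasing in $K$ and is $4$-Lipschitz for the uniform norm on $[-K-1,0]$.

\begin{lemma}\label{lm:escape}
If $d\le4$, then $\E\,e_K(Z)\to0$ as $K\to\infty$.
\end{lemma}

\begin{proof}
Suppose that $e_K(z)>\beta>0$ for all $K$. For each $K$, choose a set $F$ whose value exceeds $\beta$, keeping at most one point in each interval. A diagonal argument gives a set $\mathcal A\subset\mathbb N$ with $|\mathcal A\cap[1,L]|\ge\rho(L+1)-1$ for all $L$, and times $s_i\in[-i-1,-i]$ for $i\in\mathcal A$, such that with probability at least $\beta$ the path $Z'[0,\infty)$ avoids all the balls of radius $1/4$ centered at the points $z(s_i)$. By bounded convergence, it suffices to show that, for almost every path $z$ of $Z$, no such $\mathcal A$ and $(s_i)$ exist.

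Apply a linear map, reduce the common radius of the balls, and append independent coordinates to $Z$ and $Z'$ if $d<4$. We may then assume that both are standard Brownian motions in $\mathbb R^4$. By Wiener's test \citep[Chapter 3]{port1978} and the subadditivity of Newtonian capacity, the union $E$ of the balls is hit almost surely if
\begin{equation}\label{eq:wiener}
\sum_k4^{-k}\capa\big(E\cap\{|x|\le2^k\}\big)=\infty.
\end{equation}

Let $\delta_{ij}=\dist(Z[-i-1,-i],Z[-j-1,-j])$ and $\mathcal E_L=\sum_{i,j\le L}\min(1,\delta_{ij}^{-2})$. For $|i-j|\ge2$, the summand is at most $(1+\Omega)^2/|g|^2$. Here $\Omega$ is the sum of the diameters of the two pieces, and $g$ is the increment between them, which is independent of $\Omega$ and has variance $|i-j|-1$ in each coordinate. Hence $\E\,\mathcal E_L=O(L\log L)$. Given $\gamma>0$, we can therefore choose an integer $b$ such that each event
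\[
H_k=\Big\{\mathcal E_{4^k}\le bk4^k,\ \ 1+\sup_{-4^k-1\le s\le0}|Z(s)|\le2^{k+b}\Big\},\qquad k\ge1,
\]
has probability at least $1-\gamma$.

Spread unit mass uniformly over each ball with index in $\mathcal A\cap[1,4^k]$. This measure has mass at least $\rho4^k-1$ and energy at most $C\mathcal E_{4^k}$. Capacity is at least squared mass divided by energy, so on $H_k$, for large $k$, term $k+b$ of (\ref{eq:wiener}) is at least a positive constant times $1/k$. This holds for all choices of $\mathcal A$ and $(s_i)$ at once. Finally, Fatou's lemma applied to $\sum_{k\le n}k^{-1}1_{H_k^c}/\sum_{k\le n}k^{-1}$ shows that $\Prob(\sum_kk^{-1}1_{H_k}<\infty)\le\gamma$. Since $\gamma$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dimension}(i)]
Let $G_a$ be the least power of two such that $Z_a$ has oscillation at most $1/2$ on each of $G_a$ equal parts of $[-1,0]$. Gaussian tail bounds give $\Prob(G_a>2^i)\le C2^i\exp(-2^i/C)$ for $\lambda\ge1$, so $\E G_a^2\le C$. Two times in the same part of cell $a$ have $D\le d\ep/(2T^2)+\ep/4$. For large $T$ and $a$, every step within a part is thus admissible. For the last-exit rule, $n_j\to n_{j+2}$ is never admissible, so each part contains at most two schedule points. Call a cell \emph{occupied} if it contains a schedule point, and let $\vartheta$ be the upper density of occupied cells. The Cauchy--Schwarz inequality and the ergodic theorem give, in every dimension,
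\begin{equation}\label{eq:occupied}
\kl\le C\lambda\sqrt\vartheta.
\end{equation}

We now bound $\vartheta$. Fix $\rho$ and $K$, and put $k_a=\lfloor t_a\rfloor$. Let $\mathcal C_a$ be the set of points in $(t_{a-K-1},t_{a-1}]$ visited by Algorithm \ref{alg:last} when it is run on the first $k_a$ observations. Define the $\mathcal F_{k_a}$-measurable sets
\[
F_a=\{\lambda\log(k/t_a):k\in\mathcal C_a\},\qquad P_a=\{\sqrt{t_a/\ep}\,(x_k-x_{k_a}):k\in\mathcal C_a\}.
\]
The truncated algorithm follows the infinite schedule up to the last point of that schedule in $[1,k_a]$. Consequently, if cell $a$ is occupied, then $\mathcal C_a$ consists exactly of the schedule points in $(t_{a-K-1},t_{a-1}]$, and none of them has an admissible step to any $l>t_a$.

Call $a$ \emph{regular} if $F_a$ is $K$-dense and $t_a|x_{k_a}|^2\le m\sqrt\lambda$. By Markov's inequality and the ergodic theorem, the second condition fails with upper density at most $\lambda^{-1/2}$. If cell $a$ is occupied and $F_a$ is not $K$-dense, then $a$ is the right end of a block of at most $K+1$ cells of which a fraction less than $\rho$ is occupied. Selecting such blocks from right to left covers all these cells in $[1,b]$ by disjoint blocks, so there are at most $\rho(b+K)$ of them. Thus occupied cells that are not regular have upper density at most $\rho+\lambda^{-1/2}$.

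For $0\le s\le K$, put $l(s)=\lfloor t_ae^{s/\lambda}\rfloor+1$ and
\[
U_a(s)=\sqrt{t_a/\ep}\;\frac{S_{l(s)}-S_{k_a}}{l(s)},\qquad\chi_a=1\{a\text{ regular}\}\,\phi\big(\dist(U_a[0,K],P_a)\big).
\]
For regular $a$, the vector $U_a(s)$ differs from $\sqrt{t_a/\ep}\,(x_{l(s)}-x_{k_a})$ by at most $K\lambda^{-1/4}+o_a(1)$. If cell $a$ is also occupied and $k\in\mathcal C_a$, then $Q(l(s)|k)<q$, while $\psi(k/l(s))\le2d(K+1)^2\ep/T^2$ for large $a$. For large $T$ and $a$, Lemma \ref{lm:approx} then gives $\sqrt{t_a/\ep}\,|x_{l(s)}-x_k|\ge3/4$, and therefore $\chi_a=1$.

The process $U_a$ is independent of $\mathcal F_{k_a}$. By Donsker's theorem, it converges in law as $a\to\infty$ to $e^{-s/\lambda}Z'(\lambda(e^{s/\lambda}-1))$, which in turn converges to $Z'$ as $\lambda\to\infty$. Weak convergence is uniform over $4$-Lipschitz functionals with values in $[0,1]$. Moreover, corresponding points of $P_a$ and $Z_a(F_a)$ differ by $o_a(1)$, uniformly, by (\ref{eq:strong}). Hence
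\[
\E(\chi_a|\mathcal F_{k_a})\le e_K(Z_a)+\delta_K(\lambda)+o_a(1),
\]
where $\delta_K(\lambda)$ is deterministic and tends to zero as $\lambda\to\infty$. For large $a$, the variable $\chi_a$ is $\mathcal F_{k_{a+K+1}}$-measurable. The strong law for bounded martingale differences, applied to each residue class modulo $K+1$, shows that the averages of $\chi_a-\E(\chi_a|\mathcal F_{k_a})$ tend to zero. The ergodic theorem now gives
\[
\vartheta\le\rho+\lambda^{-1/2}+\E\,e_K(Z_0)+\delta_K(\lambda).
\]
Let $T\to\infty$, then $K\to\infty$ using Lemma \ref{lm:escape}, and then $\rho\to0$. This shows that $\vartheta=o(1)$, and (\ref{eq:occupied}) completes the proof.
\end{proof}

The lower bounds come from cells that no admissible step can jump over.

\begin{lemma}\label{lm:cut}
Fix $R>0$ and let $p(t)=\Prob\{\dist(Z[-t,-1],Z[0,t])>R\}$ for $t\ge1$. If $d\ge5$, then $\inf_tp(t)>0$. If $d=4$, then $p(t)\ge(\log t)^{-C}$ for large $t$, where $C$ may also depend on $R$.
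\end{lemma}

\begin{proof}
After a linear map and an increase of $R$, we may assume that $Z$ is standard. Let $d\ge5$ and condition on $g=Z(0)-Z(-1)$. For $i,j\ge0$, the pieces $Z[i,i+1]$ and $Z[-j-2,-j-1]$ come within distance $R$ only if $|Z(i)-Z(-j-1)|$ is at most $R$ plus the sum of their diameters. This increment is $\text{Normal}_d(g,(i+j)\bm I)$ and is independent of the diameters. The probability is therefore at most $C(1+i+j)^{-d/2}$, and it tends to zero as $|g|\to\infty$. The bound is summable, so for large $|g|$ these probabilities add up to at most $1/2$. This proves the first claim.

Let $d=4$ and write $p_k=p(2^k)$. Keeping the first coordinates of the two halves on opposite sides of a slab gives $p_k\ge C^{-1}2^{-k}$. If the event defining $p_k$ occurs but the one defining $p_{k+1}$ does not, then either $Z[2^k,2^{k+1}]$ hits the closed $R$-neighborhood $\mathcal S$ of $Z[-2^{k+1},-1]$, or the corresponding event occurs with the two halves exchanged. We treat the first case, as the second is handled in the same way.

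The probability that a Brownian motion in $\mathbb R^4$ visits a compact set after time $t$ is the integral of the heat kernel over times in $(t,\infty)$ against the equilibrium measure \citep{port1978}. It is therefore at most $C/t$ times the capacity. Given the path up to time $2^{k-1}$, the hitting probability is thus at most $C2^{-k}\capa(\mathcal S)$. By \citet{asselah2019}, the capacity of the $R$-neighborhood of $Z[0,t]$, multiplied by $(\log t)/t$, converges to a constant in every $L^p$ with $p<\infty$. Split $[-2^{k+1},-1]$ into $2^{\lfloor k/2\rfloor}$ equal pieces. Subadditivity and a sixth moment bound for the sum of their independent capacities give $\Prob\{\capa(\mathcal S)>C2^k/k\}\le Ck^62^{-3k/2}$. Hence
\[
p_{k+1}\ge p_k-Cp_{k-1}/k-Ck^62^{-3k/2}\ge p_k-C'p_{k-1}/k.
\]
Since $p_k\ge C^{-1}2^{-k}$, there are arbitrarily large $k$ with $p_{k-1}\le4p_k$. For a large such $k$, we get $p_{k+1}\ge(1-4C'/k)p_k\ge p_k/4$, and by induction the same holds at all later indices. Thus $p_k\ge k^{-C}$ for large $k$.
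\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dimension}(ii)]
Use (\ref{eq:step}) with $\ep'=2\ep$, and fix $R$ with $R\ge2\sqrt A$ for all $q\ge q_0$. If a late admissible step jumps over cell $a$, then $|Z_a(s')-Z_a(s)|\le R$ for some $s\in[-\lambda\log A,-1]$ and $s'\in[0,\lambda\log A]$. The time change that defines the law of $Z_a$ maps these intervals into $[-CT,-1]$ and $[0,CT]$. By the ergodic theorem, the cells with no such pair have density at least $p(CT)$, and every admissible schedule has a point in each late cell of this kind. Thus $\ko\ge\lambda p(CT)$. Lemma \ref{lm:cut} and (\ref{eq:occupied}) give the claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dimension}(iii)]
Let $H(\tau)$ be the least $J$ for which there are times $0=s_0<\dots<s_J=\tau$ with $|Z(s_j)-Z(s_{j-1})|\le1/2$ for all $j$. Subdividing unit intervals, as in the definition of $G_a$, shows that $\E H(\tau)^2\le C\tau^2$ for $\tau\ge1$.

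Put $h=\sqrt{\ep/d}$. On the block $[e^{ah},e^{(a+1)h}]$, the process $(e^{(a+1)h}/\ep)^{1/2}X$ is, up to a translation and a change of time, a copy of $Z$ run for time $\tau=\lambda(e^h-1)\asymp T$. A step within the block with rescaled displacement at most $1/2$ has $D\le3\ep/4$. For large $a$, it is admissible after rounding its ends to integers. Joining the blocks and using the ergodic theorem, we obtain
\[
\ko\le\E H(\tau)/h\le C\lambda T^{-1}\,\E H(\tau).
\]

We use two published facts. First, the loop erasure of a simple random walk in $\mathbb Z^d$, stopped on reaching distance $r$, has expected length at most $r^{\beta+o(1)}$. Here $\beta=5/4$ for $d=2$ \citep{kenyon2000,masson2009} and $\beta=5/3$ for $d=3$ \citep{lawler1999,shiraishi2018}. Second, $u$ steps of the walk can be coupled with a Brownian motion of the same covariance so that they stay within $C\log u$ of each other with probability $1-O(u^{-2})$ \citep{zaitsev1998}.

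Take $u=\lceil\tau\log^4\tau\rceil$ and rescale the Brownian motion linearly to obtain $Z$ on $[0,\tau]$. On the coupling event, if the walk is at equal or neighboring sites at times $i<i'\le u$, then $|Z(i'\tau/u)-Z(i\tau/u)|\le C/\log\tau\le1/2$. The loop erasure of any piece of the walk thus provides allowed jumps, in increasing time order, from its first time to its last.

Let $L=\log^2u$. While the number $v$ of remaining steps exceeds $L^2$, run the walk until it has moved distance $\sqrt{v/L}$, and erase the loops of this piece. Finish with single steps. Conditionally on the past, a piece lasts more than $v$ steps with probability at most $Ce^{-L/C}$, and it lasts at least $v/(CL)$ steps with probability at least $1/2$. Outside an event of probability $O(u^{-2})$, the procedure therefore ends after $O(L\log u)$ pieces without passing time $u$. By the strong Markov property, each piece has expected erased length at most $u^{\beta/2+o(1)}$. The exceptional events contribute $O(1)$ to $\E H(\tau)$, by the Cauchy--Schwarz inequality. Hence $\E H(\tau)\le T^{\beta/2+o(1)}$, which proves (iii).
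\end{proof}

\subsection{The Scalar Case}

We measure the distance traveled by a schedule by counting its crossings of each level, as in Banach's indicatrix formula. A related quantity, with a tolerance in space in place of our window in time, is the truncated variation, which \citet{milos2013} studied by excursion theory.

Let $X$ be scalar, with $\bM=m$, and fix $A>1$. For a level $z\ne0$, call a component $(a,b)$ of $\{t>0:X(t)\ne z\}$ \emph{long} if $b>Aa$. Since $X(t)\to0$, the last component is $(\sigma(z),\infty)$, where $\sigma(z)$ is the time of the last visit to $z$, and it is long. A bounded long component is a \emph{switch} if $X$ lies on the other side of $z$ during the next long component. Define
\[
\Phi_A(n)=\int\sum_{\substack{\text{switches }(a,b)\text{ at }z\\1\le b\le n}}\sqrt b\;dz,\qquad\Psi(n)=\int\sqrt{\sigma(z)}\,1\{1\le\sigma(z)\le n\}\,dz.
\]

\begin{lemma}\label{lm:switch}
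Almost surely, $\Phi_A(n)/\log n\to\sqrt{m/\{2\pi(A-1)\}}$ and $\Psi(n)/\log n\to\sqrt{2m/\pi}$.
\end{lemma}

\begin{proof}
By scaling, take $m=1$. The weight $\sqrt t\,dz$ is invariant under Brownian scaling, so both quantities are additive functionals of the stationary process $e^{\tau/2}X(e^\tau)$. By the ergodic theorem, it suffices to compute their means.

Bounded components correspond to excursions from $z$ of the standard Brownian motion $Y(u)=X(1/u)$. An excursion that starts at $u=1/b$ is long when its duration exceeds $(A-1)u$. Excursions of duration greater than $h$ occur at rate $\sqrt{2/(\pi h)}$ per unit of local time $L^z$, and their signs are independent and fair given the level set \citep[Chapter XII]{revuz1999}. Each bounded long component is therefore a switch with conditional probability $1/2$. The compensation formula and the occupation time formula give
\[
\E\,\Phi_A(n)=\frac12\,\E\int dz\int_{1/n}^1\frac1{\sqrt u}\sqrt{\frac2{\pi(A-1)u}}\;dL^z_u=\frac{\log n}{\sqrt{2\pi(A-1)}}.
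\]
The time $1/\sigma(z)$ is the first passage time of $Y$ to $z$, with density $|z|(2\pi u^3)^{-1/2}e^{-z^2/(2u)}$. Its integral over $z$ is $\sqrt{2/(\pi u)}$, so $\E\,\Psi(n)=\sqrt{2/\pi}\log n$.
\end{proof}

We will discard levels that are visited after time $n$. By the law of the iterated logarithm,
\begin{equation}\label{eq:boundary}
\sqrt n\int1\{\sigma(z)>n\}\,dz\le2\sqrt n\,\sup_{t\ge n}|X(t)|=o_n(\log n).
\end{equation}
A step $k\to l$ \emph{crosses} $z$ if $z$ lies between $X(k)$ and $X(l)$. We ignore the countably many levels $X(k)$, $k\in\mathbb N$.

\begin{proof}[Proof of Theorem \ref{thm:scalar} and of Theorem \ref{thm:dimension}(iv)]
\emph{Lower bound.} Take $\ep'>\ep$, with $A$ and $k_0$ as in (\ref{eq:step}), and consider any admissible schedule. Every long component with $b>k_0$ contains a schedule point. Let $(a,b)$ be a switch with $k_0<b\le n$, and suppose that the next long component starts by time $n$. Between the last schedule point in $(a,b)$ and the first one in the next long component, some step $k\to l$ crosses $z$. This step has $k\le n$ and $l\ge b$, and different switches at the same level give different steps. At each level, at most one switch with $b\le n$ is followed by a long component that starts after $n$, and (\ref{eq:boundary}) bounds the contribution of these switches. Integrating over $z$ gives
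\[
\Phi_A(n)\le\sum_{n_j\le n,\ n_{j+1}>k_0}\sqrt{n_{j+1}}\,|X(n_{j+1})-X(n_j)|+o_n(\log n),
\]
with an error that does not depend on the schedule. With $\alpha=n_j/n_{j+1}\ge1/A$, the $j$th term is at most
\[
\sqrt{\ep'(2-\alpha)/\alpha}\le\sqrt{\ep'}/\alpha\le\sqrt{\ep'}\,\{1+A\log(1/\alpha)\}.
\]
The sum is thus at most $\sqrt{\ep'}\{N(n)+A\log(An)\}$. Applying Lemma \ref{lm:switch} and letting $\ep'\downarrow\ep$ gives $\ko\ge\Lambda-c$. Here $c$ is bounded, and $\Lambda\asymp\lambda T^{-1/2}=\sqrt{T/\ep}\to\infty$.

For general $d$, apply the same argument to the projection of $X$ on a leading eigenvector of $\bM$, whose eigenvalue is at least $m/d$. This proves Theorem \ref{thm:dimension}(iv).

\emph{Upper bounds.} We treat two schedules together. The \emph{forward} schedule is the last-exit rule. The \emph{backward} schedule starts from $n+1$ and repeatedly moves from $l$ to the smallest $k$ for which $k\to l$ is admissible, until it reaches $1$. Continued by unit steps beyond $n+1$, it gives an upper bound on $N_{\mathrm{opt}}(n)$.

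Fix a small $\eta>0$. By Lemma \ref{lm:approx}, there is a finite $k_0$, not depending on $n$, such that every step $k\to l$ with $k_0\le k\le n$ has $D(k,l)\le(1+\eta)\ep$ and
\begin{equation}\label{eq:extremal}
\begin{aligned}
D(k,t)&>(1-\eta)\ep\quad\text{for all }t\ge l&&\text{(forward)},\\
D(t,l)&>(1-\eta)\ep\quad\text{for all }t\in[l/c,k]&&\text{(backward)}.
\end{aligned}
\end{equation}
We consider only these steps, which omits at most $k_0$ others. Call a step \emph{short} if $l/k\le c^\eta$. By convexity, $\psi(c^{-u})\le u\ep$ for $u\in[0,1]$, so a short step satisfies
\begin{equation}\label{eq:short}
\sqrt k\,|X(l)-X(k)|=\{1+O(\eta)\}\sqrt\ep.
\end{equation}
Two consecutive short steps $h\to k\to l$ have the same direction. Otherwise (\ref{eq:short}) would give $D(h,l)=O(\eta)\ep$, contrary to (\ref{eq:extremal}).

Call a step \emph{good} if it and its two neighbors are short and are among the steps considered, and \emph{bad} otherwise. The number of bad steps is at most $3\log n/(\eta\log c)+o_n(\log n)$, and each has $\sqrt k|X(l)-X(k)|\le2\sqrt\ep$.

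Now take $A=c^{1-2\eta}$. To each good step $n_j\to n_{j+1}$ that crosses $z$, we attach an \emph{anchor} lying in a long component at level $z$. By symmetry, suppose that the step goes upward.
\begin{itemize}
\item In the forward schedule, the next step $k\to l$ also goes upward, and $X(k)>z$. We cannot have $X(t)=X(k)$ for $t\in[l,c^{1-\eta}k]$, because then $D(k,t)=\psi(k/t)\le(1-\eta)\ep$. So $X>z$ on this interval, and the anchor $l=n_{j+2}$ lies in a long component on the side where the crossing ends.
\item In the backward schedule, the previous step $k\to l$ goes upward, and $X(l)<z$. The same reasoning gives $X<z$ on $[c^{\eta-1}l,k]$. The anchor $k=n_{j-1}$ lies in a long component on the side where the crossing begins.
\end{itemize}

We bound the weighted variation
\[
\mathcal V=\sum_j\sqrt{n_j}\,|X(n_{j+1})-X(n_j)|=\int\sum_{j\text{ crossing }z}\sqrt{n_j}\;dz
\]
by sorting the crossings of each level into three classes.

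The first class consists of bad crossings and of good crossings whose next crossing is bad. Because $\sqrt{n_j}$ increases with $j$, this class contributes at most $4\sqrt\ep$ times the number of bad steps.

The second class consists of good crossings whose next crossing is good. Successive crossings have opposite directions, so their anchors lie on opposite sides of $z$. Hence some switch $(a,b)$ has $b$ between the two anchors. It satisfies $c^{-\eta}n_j\le b\le cn$, and different crossings give different switches. This class contributes at most $c^{\eta/2}\Phi_A(cn)$.

The third class consists of the last crossing of each level, when that crossing is good. By (\ref{eq:boundary}), we may assume that $\sigma(z)\le n$. In the forward schedule, $n_j\le\sigma(z)$, so the contribution is at most $\Psi(n)$. In the backward schedule, the point $n+1$ lies in the long component $(\sigma(z),\infty)$, on the side where the last crossing ends. The anchor is on the other side, so a further switch ends after the anchor. This class is then covered, together with the second, by the bound $c^{\eta/2}\Phi_A(cn)$.

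By (\ref{eq:short}), the number of short steps is at most $\{1+O(\eta)\}\mathcal V/\sqrt\ep$. Also, $A-1=\{1+O(\eta)\}(c-1)$ and $\sqrt{2m/(\pi\ep)}=2\sqrt{c-1}\,\Lambda$. Lemma \ref{lm:switch} now gives
\[
\ko\le\{1+O(\eta)\}\Lambda+\frac C{\eta\sqrt\ep},\qquad\kl\le\{1+O(\eta)\}(1+2\sqrt{c-1})\Lambda+\frac C{\eta\sqrt\ep}.
\]
Since $1/\sqrt\ep\asymp\Lambda/\sqrt T$, letting $T\to\infty$ and then $\eta\to0$ proves both upper bounds. The last statement of Theorem \ref{thm:scalar} follows from $c(q,1)-1\sim\sqrt{2\ep}$ as $q\to1$.
\end{proof}

\end{document}
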